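# Coordinate-Type Subgradient Methods Converge Only under Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coordinate-type subgradient methods are analyzed with independently sampled blocks, although their smooth counterparts tolerate cyclic orders and Markov chains. We show that this restriction cannot be removed. Among stationary ergodic rules that select every block, the randomized submanifold subgradient method (RSSM) of Cheung, Wang, Yue and So converges on all weakly convex problems over Stiefel manifolds if and only if the selections are independent. For every other such rule, we construct a convex piecewise linear function with a unique minimizer on which the Euclidean block subgradient method diverges to infinity almost surely, from every starting point and for every nonincreasing, nonsummable stepsize sequence. Under random reshuffling or a cyclic order, divergence already occurs for an $\ell_1$-regularized quantile regression with two unknowns and one observation, and RSSM fails on an entrywise separable convex objective over $\mathrm{St}(3,3)$. The main tool is a polyhedral function whose own subgradient iteration measures the stepsize, records the recent selections, and turns any dependence among them into uphill motion.

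## 1 Introduction

The subject of this paper is the problem

$$\min\ f(X)\quad\text{s.t.}\quad X\in \mathrm{St}(n,p):=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\},\tag{1}$$

together with its unconstrained counterpart. The objective may be nonsmooth but is $\tau$-weakly convex, meaning that $f+\frac\tau2\|\cdot\|^2$ is convex.

When the variable is large, it is attractive to update one block at a time. For nonsmooth Euclidean problems, this was done in [Nes14, DL15, ZCZL22]. For (1), Cheung, Wang, Yue and So [CWYS24] introduced RSSM, which moves two groups of columns per iteration while remaining feasible. They proved almost-sure convergence and an $\mathcal O(\varepsilon^{-4})$ iteration bound. All of these analyses draw each block independently of the past.

Implementations often sweep through the blocks in a fixed order, reshuffle them after each pass, or follow a random walk on a network. For smooth objectives, dependent selections are well understood; see [BT13, SSXY20], and [GHN22] for manifolds. Cyclic orders are also safe for incremental subgradient methods on convex sums [NB01]. One might therefore regard independence as a convenience of the proofs. Indeed, the revised version of [CWYS24] names cyclic and Gauss–Southwell rules as alternatives in its Remark 3.4, and associates the difficulty of analyzing deterministic rules with parallel transport.

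We find that the obstruction is already present for polyhedral convex functions in flat space, and that it affects every dependent ergodic rule.

- **Characterization.** A stationary ergodic rule that selects every block guarantees convergence of RSSM, or of the Euclidean method, exactly when it is i.i.d. (Theorem 4.8). The dependence may be arbitrarily weak and of arbitrarily long range.
- **Global divergence.** For each dependent rule, a single convex piecewise linear function, with five variables per block, drives the Euclidean iterates to infinity. This holds for all starting points and all nonincreasing, nonsummable stepsizes, including adaptive ones (Theorem 4.6). Over Stiefel manifolds, failure occurs from an open set of starting points (Theorem 4.7).
- **Small examples.** Random reshuffling and cyclic orders diverge from every starting point on
$$\max\{-(2x_1+x_2),\ \tfrac{19}2(2x_1+x_2)\}+\delta\|x\|_1$$
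for small $\delta>0$. They also defeat RSSM on an entrywise separable objective with a single kink (Theorem 4.10).

Two classical failures are of a different nature. Exact coordinate minimization can stall at a kink [War63], whatever the selection rule, and it can cycle on a nonconvex function [Pow73]. In our examples independent sampling converges, and the rule alone causes the failure. Closer in spirit are the nonconvergence of Adam [RKK18], where steps are correlated with gradients, and the recent example of Li [Li26], where subgradient iterates rescaled by the stepsize follow a periodic orbit. Our construction borrows the idea of an information ratchet, which extracts work from correlated symbols [MJ12, BMC17], and the Cantor-set memory of [SS95]. Table 1 places the result among earlier guarantees.

Table 1: Selection rules for coordinate-type methods.

| References | Objective | Domain | Rule | Conclusion |
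|---|---|---|---|---|
| [BT13] | smooth convex | Euclidean | cyclic | converges |
| [SSXY20] | smooth | Euclidean | Markov chain | converges |
| [DL15, ZCZL22] | nonsmooth (weakly) convex | Euclidean | i.i.d. | converges |
| [CWYS24] | nonsmooth weakly convex | Stiefel | i.i.d. uniform | converges |
| This paper | nonsmooth (weakly) convex | both | stationary ergodic | converges iff i.i.d. |

## 2 Notation and Preliminaries

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{med}$ for the median of three numbers. For a positive definite operator $\mathcal D$, we set $\|\xi\|_{\mathcal D}^2=\langle\mathcal D\xi,\xi\rangle$.

### 2.1 Weakly Convex Optimization on Stiefel Manifolds

Let $\mathcal M=\mathrm{St}(n,p)$, let $\mathcal P_{T_X}$ be the projector onto its tangent space at $X$, and let $\mathrm{Retr}_X(\eta)=(X+\eta)(I+\eta^\top\eta)^{-1/2}$. Suppose that $f$ is $\tau$-weakly convex and $L$-Lipschitz on a convex neighborhood of $\mathcal M$. Put $\partial_{\mathcal M}f(X)=\mathcal P_{T_X}\partial f(X)$, and call $X$ *stationary* if $0\in\partial_{\mathcal M}f(X)$.

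We use two known inequalities [LCD+21, CWYS24]. For $X,Y\in\mathcal M$, $\xi\in\partial_{\mathcal M}f(X)$, and $\eta$ tangent at $X$,

$$f(Y)\ge f(X)+\langle\xi,Y-X\rangle-\tfrac{\tau+L}2\|Y-X\|^2,\qquad \|\mathrm{Retr}_X(\eta)-X-\eta\|\le\|\eta\|^2.\tag{2}$$

Near-stationarity is measured by

$$\Theta(X):=\min_{Y\in\mathcal M}\{\|X-Y\|+\operatorname{dist}(0,\partial_{\mathcal M}f(Y))\}.$$

This function is 1-Lipschitz. Since $\partial_{\mathcal M}f$ has a closed graph, it vanishes exactly at stationary points.

### 2.2 Ergodic Selection Rules

A *rule* is a random sequence $(e_k)_{k\ge0}$ in $[N]$, where $N\ge2$. If $\nu$ is its law, then $\nu(w)$ is the probability that it begins with the word $w$. We call $\nu$ an *ergodic law* if it is stationary and ergodic and $\nu(e)>0$ for every $e\in[N]$. It is *dependent* if it is not i.i.d.

A sequence is *$\nu$-typical* if every word $w$ occurs in it with limiting frequency $\nu(w)$. Almost every realization of $\nu$ is typical, by Birkhoff's theorem. An irreducible Markov chain is almost surely typical for its stationary version.

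A *cyclic* rule repeats one permutation of $[N]$, and *random reshuffling* concatenates independent uniform permutations. In both cases each permutation is called an *epoch*. These sequences are almost surely typical for the dependent ergodic law obtained by a uniform time shift in $\{0,\dots,N-1\}$.

The next lemma is an ergodic form of Kallenberg's characterization of exchangeability [Kal88].

**Lemma 2.1** (Witness of Dependence)**.** *If $\nu$ is a dependent ergodic law, then there are a nonempty word $w$ and $j\in[N]$ such that*
$$\beta:=\nu(wj)-\sum_{e\in[N]}\nu(wej)\ne0.$$

*Proof.* Suppose not, and let $\nu_i(w,j)$ be the sum of $\nu(ww'j)$ over words $w'$ of length $i$. Applying the supposition to the words $ww'$ gives $\nu_i(w,j)=\nu_{i+1}(w,j)$ for all $i$. By ergodicity, the Cesàro means of $\nu_i(w,j)$ tend to $\nu(w)\nu(j)$. Hence $\nu(wj)=\nu(w)\nu(j)$ for all $w$ and $j$, so $\nu$ is i.i.d. □

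### 2.3 Stepsizes and Negligible Sets

Stepsizes are *admissible* if they are positive and nonincreasing and $\Gamma_K:=\sum_{k<K}\gamma_k\to\infty$. The *upper density* of $S\subseteq\mathbb N$ is $\limsup_K\Gamma_K^{-1}\sum_{k<K,\,k\in S}\gamma_k$. A set is *negligible* if its upper density is zero. Appendix A collects the properties of these notions that we need.

## 3 Submanifold Subgradient Method with a General Selection Rule

### 3.1 Block Updates

Let $C_1,\dots,C_\ell$ partition $[p]$, with $\ell\ge3$. The *blocks* are the $N=\binom\ell2$ pairs $e=\{i,i'\}$, identified with $[N]$. Put $D_e=C_i\cup C_{i'}$, and let $X_e$ consist of the columns of $X$ in $D_e$. Define $\mathcal P_e(X)\xi$ as the matrix whose columns in $D_e$ are

$$X_e\operatorname{skew}(X_e^\top\xi_e)+(I-XX^\top)\xi_e$$

and whose other columns vanish. Then $\mathcal P_e(X)$ is the orthogonal projector onto a subspace of the tangent space, and it is smooth in $X$.

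For a tangent vector $XS+X_\perp B$, this projector keeps the entries of $S$ in $D_e\times D_e$ and the columns of $B$ in $D_e$. Every entry is kept by some block, so

$$\textstyle\sum_e\mathcal P_e(X)\succeq\mathcal P_{T_X}.\tag{3}$$

---
**Algorithm 1** Submanifold Subgradient Method

**Input:** $X^0\in\mathcal M$, a rule $(e_k)$, and stepsizes $(\gamma_k)$.

**For** $k=0,1,\dots$, take $G^k\in\partial f(X^k)$ and set
$$X^{k+1}=\mathrm{Retr}_{X^k}\big(-\gamma_k\mathcal P_{e_k}(X^k)G^k\big).$$

---

Only the columns in $D_{e_k}$ change, and only those columns of $G^k$ are needed. With independent uniform selections, this is RSSM. The Euclidean analogue is

$$x^{k+1}=x^k-\gamma_kP_{e_k}g^k,\qquad g^k\in\partial F(x^k),\tag{4}$$

where $P_e$ projects onto the $e$-th of $N\ge2$ blocks of coordinates.

### 3.2 Subgradient Oracle

**Assumption 3.1.** *The subgradient at iteration $k$ is determined by the starting point and $e_0,\dots,e_{k-1}$. If the objective is presented as a maximum of finitely many smooth pieces, the oracle returns the gradient of an active piece.*

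A sum of maxima is read as one maximum over all combinations of pieces. Ties may be broken arbitrarily. For piecewise linear $F$ and prescribed stepsizes, $x^k-x^0$ ranges over a countable set, so almost every starting point never meets a point of nondifferentiability.

## 4 Theoretical Analysis

### 4.1 Convergence under Independent Sampling

We begin with the easy direction. Its proof is the adaptive Moreau envelope argument of [CWYS24], which builds on [DD19], written for unequal probabilities.

**Proposition 4.1.** *Let $(e_k)$ be i.i.d. with probabilities $q_e>0$, and let $\gamma_k\le1$ be prescribed admissible stepsizes. Then Algorithm 1 satisfies*
$$\sum_{k<K}\gamma_k\,\mathbb E\,\Theta(X^k)^2\le C\Big(1+\sum_{k<K}\gamma_k^2\Big),$$
*where $C$ is independent of $K$ and of the stepsizes. If $\sum_k\gamma_k^2<\infty$, then $\Theta(X^k)\to0$ almost surely. Under the same condition, (4) satisfies $F(x^k)\to\min F$ almost surely for every convex Lipschitz $F$ that has a minimizer.*

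*Proof.* Write $\mathbb E_k$ for expectation given $e_0,\dots,e_{k-1}$. By (3), the operator $\mathcal A_X=\sum_eq_e\mathcal P_e(X)+(I-\mathcal P_{T_X})$ is uniformly positive definite. It is also smooth in $X$. With $\xi^k=\mathcal P_{T_{X^k}}G^k$, (2) gives

$$\|X^{k+1}-X^k\|=\mathcal O(\gamma_k),\qquad \mathbb E_k[X^{k+1}-X^k]=-\gamma_k\mathcal A_{X^k}\xi^k+\mathcal O(\gamma_k^2).\tag{5}$$

Let $\Phi(X)=\min_{Y\in\mathcal M}\{f(Y)+\frac1{2\lambda}\|Y-X\|^2_{\mathcal A_X^{-1}}\}$. Let $Y$ attain the minimum at $X^k$, and put $W=X^k-Y$. Using $Y$ as a competitor at $X^{k+1}$, we obtain from (5) that

$$\mathbb E_k\Phi(X^{k+1})\le\Phi(X^k)-\tfrac{\gamma_k}\lambda\langle\xi^k,W\rangle+\tfrac{C_1}\lambda(\gamma_k\|W\|^2+\gamma_k^2),$$

where $C_1$ does not depend on $\lambda$. From (2) and $\Phi(X^k)\le f(X^k)$,

$$\langle\xi^k,W\rangle\ge\tfrac1{2\lambda}\|W\|^2_{\mathcal A_{X^k}^{-1}}-\tfrac{\tau+L}2\|W\|^2.$$

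Fix $\lambda$ so small that the right side is at least $(C_1+1)\|W\|^2$. Optimality of $Y$ gives $\lambda^{-1}\mathcal P_{T_Y}\mathcal A_{X^k}^{-1}W\in\partial_{\mathcal M}f(Y)$, so $\Theta(X^k)=\mathcal O(\|W\|)$. Since $\Phi$ is bounded, summation proves the first claim.

For (4), let $x^*$ be a minimizer and put $V(x)=\sum_e\|P_e(x-x^*)\|^2/q_e$. Then
$$\mathbb E_kV(x^{k+1})\le V(x^k)-2\gamma_k(F(x^k)-\min F)+\mathcal O(\gamma_k^2).$$

Both almost-sure claims now follow from the convergence lemma of [ZCZL22]: if $a_k\ge0$, $|a_{k+1}-a_k|=\mathcal O(\gamma_k)$, $\sum\gamma_k=\infty$, and $\sum\gamma_ka_k^s<\infty$ for some $s>0$, then $a_k\to0$. □

**Remark 4.2** (Frozen Subgradients)**.** The proof for Algorithm 1 uses only (5). Suppose that one subgradient is fixed at the start of an epoch and used, with one stepsize, for all $N$ updates in any order. Then (5) holds from epoch to epoch with $q_e=1$ and without expectation, so this variant converges. The failures below come from re-evaluating the subgradient between dependent selections.

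### 4.2 A Convex Function That Reads the Selections

Fix a dependent ergodic law $\nu$, and take $w=w_1\cdots w_m$, $j$ and $\beta$ from Lemma 2.1. Let $I_k=1$ if $(e_{k-m},\dots,e_{k-1})=w$, and $I_k=0$ otherwise. Along a typical sequence,

$$\mathbf 1[e_k=j]\,(I_k-I_{k-1})\quad\text{has Cesàro limit }\beta.\tag{6}$$

We will make one coordinate of block $j$ move in proportion to this quantity.

**Registers.** For $x=(x_{e,i})\in(\mathbb R^5)^N$, let $S_i=\sum_ex_{e,i}$. With $\kappa\in(0,1)$ to be chosen, define *registers* of levels $1,\dots,5$ by

$$t=\kappa^{-1}S_1,\quad v=\kappa^{-2}S_2,\quad u_e=\kappa^{-3}x_{e,3},\quad r=\kappa^{-4}S_4,\quad y=\kappa^{-5}S_5.$$

A step on block $e$ *updates* $t,v,r,y$ and $u_e$. The other entries of $u$ are *idle*.

The pair $(t,v)$ will measure the stepsize. The sign of $u_e$ will flip whenever $e$ is selected, $r$ will store the history of these signs, and $y$ will respond to the word $w$.

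**Decoder.** Put $c=(3^{-1},\dots,3^{-N})$ and $\rho=3^{-N}$. The *code* of a sequence $\sigma^0,\sigma^1,\ldots\in\{\pm1\}^N$ is $\sum_{i\ge0}\rho^i\langle c,\sigma^i\rangle$. This is a ternary series with digits $\pm1$. Two codes whose digits first differ in position $l$ are at least $3^{-l}$ apart.

Let $\mathcal K_1$ consist of the codes for which $\sigma^{i-1}$ and $\sigma^i$ differ exactly in entry $w_{m+1-i}$, for each $i\in[m]$. Let $\mathcal K_0$ consist of all other codes. These are disjoint compact sets. Choose a continuous, piecewise affine, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $0$ near $\mathcal K_0$ and $1$ near $\mathcal K_1$. Such a function is a finite sum $\chi(z)=\sum_l\alpha_l|z-\theta_l|$. Set

$$z=\rho r+\langle c,u\rangle,\qquad \hat\chi=\sum_l\alpha_l|z-\theta_lv|.$$

Thus $\hat\chi=v\chi(z/v)$ when $v>0$.

**Objective.** Let $\mu$ be the reciprocal of a large integer, let $A=\mu\mathbb Z\cap[-2,2]$, and put $Q(s,v)=\max_{a\in A}\{as-a^2v/2\}$. Define

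$$\begin{aligned}
H_1&=\max\{-\mu t,\,2t\}, & H_2&=\mu^2|v+t|,\\
H_3&=\textstyle\sum_e\big(|u_e|+Q(u_e,v)\big), & H_4&=(1-\rho)^{-1}Q(r-z,v),\\
H_5&=Q(y-\hat\chi,v)+2\textstyle\sum_l|\alpha_l||z-\theta_lv|, & H&=\textstyle\sum_{i=1}^5\kappa^{2i}H_i.
\end{aligned}$$

Each $H_i$ is nonnegative and is a maximum of finitely many linear functions. For $H_5$ this follows from

$$H_5=\max_{a\in A}\Big\{ay-\tfrac{a^2v}2+\sum_l(2|\alpha_l|-a\alpha_l)|z-\theta_lv|\Big\},$$

where every coefficient $2|\alpha_l|-a\alpha_l$ is nonnegative.

Let $Q'(s,v)$ denote a maximizing $a$. The *slope* of a level-$i$ register is the derivative of the chosen active piece of $H_i$ with respect to that register. The slope $d_t$ is $2$ for $t>0$, is $-\mu$ for $t<0$, and is either value at $t=0$. The other slopes are

$$d_v=\mu^2\operatorname{sign}(v+t),\quad d_{u_e}=\operatorname{sign}(u_e)+Q'(u_e,v),\quad d_r=Q'(r-z,v),\quad d_y=Q'(y-\hat\chi,v),$$

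with $\operatorname{sign}(0)\in\{\pm1\}$.

**Dynamics.** To treat both domains together, we study the perturbed iteration

$$x^{k+1}=x^k-\gamma_k\big(P_{e_k}(g^k+b^k)+\zeta^k\big),\qquad \|b^k\|_\infty\le\delta,\quad\|\zeta^k\|_1\le\delta.\tag{7}$$

Here $g^k$ is the gradient of an active piece of $H$, the stepsizes are admissible, $(e_k)$ is $\nu$-typical, and $E:=\sum_k\gamma_k\|\zeta^k\|_1<\infty$.

Since $H_i$ involves only levels up to $i$, the $(e,i)$ entry of $g^k$ is $\kappa^i(d+\mathcal O(\kappa^2))$, where $d$ is the corresponding slope. Given $\mu$, we fix $\kappa$ and then $\delta$ so small that

$$\text{each updated register changes by }-\gamma_k(d+\text{error}),\qquad|\text{error}|\le\mu^3,\tag{8}$$

and $2\delta\kappa^{-5}\le\mu^3$. An idle register changes by at most $\kappa^{-3}\gamma_k\|\zeta^k\|_1$. For each $\eta>0$, the set $\{k:\|\zeta^k\|_1>\eta\}$ is negligible, because $E<\infty$.

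**Lemma 4.3** (Confinement)**.** *There is a constant $C$, depending only on the construction, such that along (7):*

*(a) all registers are bounded in absolute value by $C(\gamma_0+\|x^0\|+E)$ at all times;*

*(b) they are bounded in absolute value by $C\gamma_k$ outside a negligible set of times.*

*Proof.* Symmetry of $A$ gives $sQ'(s,v)\ge0$. Moreover, $Q'(s,v)=2\operatorname{sign}(s)$ when $|s|>2|v|$. No register moves by more than $4\gamma_k$. Hence (8) yields a constant $C_1\ge4$ with the following property. The absolute value of an updated register decreases by at least $\mu^2\gamma_k/2$ whenever it exceeds $C_1$ times the maximum of $\gamma_k$ and the absolute values of all lower-level registers. For $t$ and $u_e$, exceeding $C_1\gamma_k$ suffices. Induction on the level proves (a).

For (b), apply Lemma A.2 with $S=\mathbb N$ to $|t|$. Then apply it to $|v|$, with $B$ the exceptional set for $t$.

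For $|u_e|$, take $S=\{k:e_k=e\}$, and treat the idle changes as the summable error. This gives $|u_e^k|\le C_2\gamma_k$ at all selection times of $e$ outside a negligible set. Now fix $R$. By Lemma A.1(b), outside a negligible set we have $|u_e^k|\le(C_2+1)\gamma_k$ whenever $e$ is selected during $[k,k+R)$. By Lemma A.1(a), the times with no such selection have density equal to the $\nu$-probability that $e$ is absent from $R$ consecutive selections. This tends to zero as $R\to\infty$, which proves (b) for $u$.

Finally, apply Lemma A.2 to $|r|$ and then to $|y|$, with $B$ the union of the lower-level exceptional sets. □

**Lemma 4.4** (Readout)**.** *There is an absolute constant $C_*$ such that, if $\mu$ is small enough in terms of $\chi$, then*
$$|d_y^k-(I_{k-1}-I_k)|\le C_*\mu$$
*outside a negligible set of times.*

*Proof.* Let $C$ be the constant in Lemma 4.3, and fix a large $R$. Call $k$ *good* if the following hold.

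- At all times $l\in[k-3R,k]$, the registers are bounded by $C\gamma_l$, and $\gamma_l\le(1+\mu^3)\gamma_k$.
- The total idle change of each $u_e$ over this interval is at most $\mu\gamma_k$.
- Every block is selected at least $C+2$ times during $[k-2R,k-R)$.

The first two conditions fail on a negligible set, by Lemmas 4.3 and A.1. The third fails on a set whose density tends to zero as $R\to\infty$, by typicality and ergodicity. It therefore suffices to prove the estimate at good times for all large $R$.

Fix a good $k$ and divide all registers by $\gamma_k$. Slopes are unchanged, by homogeneity. Throughout the interval, the registers are bounded by $2C$, and an update subtracts the slope up to an error $\mathcal O(\mu^3)$. In this proof, $\mathcal O$ hides only absolute constants, and "soon" means after a number of steps depending only on $C$, $\mu$ and $m$.

*Step 1: $v$ measures the stepsize.* Soon $t$ runs through a succession of teeth. In each tooth it starts at $-2+\mathcal O(\mu)$, rises in increments $\mu+\mathcal O(\mu^3)$ until it reaches zero, and then drops. A tooth lasts $2/\mu+\mathcal O(1)$ steps, during which $v$ moves by $\mathcal O(\mu)$.

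If $v$ starts the tooth at $\bar v$, the number of steps with $\operatorname{sign}(v+t)=1$ is $\operatorname{med}(0,\bar v,2)/\mu+\mathcal O(1)$. Over the tooth, $v$ therefore changes by

$$-2\mu\operatorname{med}(-1,\bar v-1,1)+\mathcal O(\mu^2).$$

Thus, for large $R$, we have $v=1+\mathcal O(\mu)$ from time $k-2R$ through time $k$. Since $Q'(s,v)$ is a point of $A$ nearest to $s/v$,

$$Q'(s,v)=\operatorname{med}(-2,s,2)+\mathcal O(\mu)\tag{9}$$

during this period.

*Step 2: $u$ records the selections.* By (9), updating $u_e$ with $|u_e|>2$ leaves an absolute value of at most $\max\{|u_e|-3,1\}+\mathcal O(\mu)$. Updating it with $|u_e|\le2$ produces $-\operatorname{sign}(u_e)+\mathcal O(\mu)$. By the last two conditions in the definition of a good time, $u$ is entrywise within $\mathcal O(\mu)$ of a sign vector from time $k-R$ onward. Each step $l$ then flips exactly the sign of $u_{e_l}$. In particular, $|\langle c,u\rangle|\le0.55$.

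*Step 3: $r$ stores the history.* If $|r-z|>2$, then $|r|>1.4$ and $r$ has the sign of $r-z$. The next absolute value of $r$ is then at most $\max\{|r|-2,0.6\}+\mathcal O(\mu)$. So soon $|r-z|\le2$. Since $\rho\le1/9$, this implies $|r|<3$ and $|z|<0.9$. By (9), the next value of $r$ is $z+\mathcal O(\mu)$, and the condition $|r-z|\le2$ persists. Consequently,

$$z^{l+1}=\rho z^l+\langle c,\operatorname{sign}u^{l+1}\rangle+\mathcal O(\mu).$$

Soon $z^l$ is within $\mathcal O(\mu)$ of a code beginning with $\operatorname{sign}u^l,\dots,\operatorname{sign}u^{l-m}$. By Step 2, this code belongs to $\mathcal K_{I_l}$. For $\mu$ small in terms of $\chi$, it follows that $\hat\chi^l=v^l\chi(z^l/v^l)=I_l+\mathcal O(\mu)$.

*Step 4: $y$ responds.* While $|y-\hat\chi|>2$, the register $y$ moves by $2+\mathcal O(\mu)$ toward $\hat\chi$. So soon $|y-\hat\chi|\le2$. From then on, (9) gives $y^{l+1}=I_l+\mathcal O(\mu)$, and this condition persists. For large $R$, we conclude that

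$$d_y^k=y^k-\hat\chi^k+\mathcal O(\mu)=I_{k-1}-I_k+\mathcal O(\mu).\qquad\square$$

We now fix $\mu$ as in Lemma 4.4 and also require $(C_*+1)\mu\le|\beta|/2$.

**Proposition 4.5** (Persistent Drift)**.** *Along (7),*
$$\liminf_{K\to\infty}\ \operatorname{sign}(\beta)\,\frac{x^K_{j,5}}{\Gamma_K}\ge\frac{\kappa^5|\beta|}2.$$

*Proof.* Only $H_5$ depends on $x_{j,5}$. Hence the increment of $\kappa^{-5}x_{j,5}$ at time $k$ is within $\mu^3\gamma_k$ of $-\gamma_k\mathbf 1[e_k=j]\,d_y^k$. Sum over $k<K$ and divide by $\Gamma_K$. The slopes are bounded, so negligible sets contribute nothing in the limit. By Lemma 4.4, (6), and Lemma A.1(a), every limit point of $\kappa^{-5}x^K_{j,5}/\Gamma_K$ is within $C_*\mu+\mu^3\le|\beta|/2$ of $\beta$. □

### 4.3 Failure of Every Dependent Rule

**Theorem 4.6** (Global Divergence)**.** *For every dependent ergodic law $\nu$ on $N\ge2$ blocks, there is a convex, piecewise linear, positively homogeneous $F:(\mathbb R^5)^N\to\mathbb R$ with $F(x)>0$ for $x\ne0$ and the following property. For every $\nu$-typical sequence, every admissible stepsize sequence, and every $x^0$, iteration (4) satisfies*
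$$\liminf_{K\to\infty}\frac{F(x^K)}{\Gamma_K}>0.$$

*Proof.* Take $F=H+\delta\|\cdot\|_1$. Then (4) has the form (7) with $\zeta^k=0$, and $F(x)\ge\delta|x_{j,5}|$. Apply Proposition 4.5. □

This growth is of the largest possible order, since $F(x^K)=\mathcal O(\Gamma_K)$ under any rule. The argument is pathwise, so the stepsizes may depend on the run. Constant steps, step decay, and scalar AdaGrad are all covered. Averaged iterates also diverge, because one coordinate tends to infinity with a fixed sign.

**Theorem 4.7** (Failure over Stiefel Manifolds)**.** *Suppose that $|C_i|\ge5(\ell-1)$ for all $i$, and let $\nu$ be a dependent ergodic law on the pairs. There is a convex $f:\mathbb R^{n\times p}\to\mathbb R$, a maximum of finitely many smooth functions, with the following property. For every $\nu$-typical sequence and all admissible stepsizes with $1\ge\gamma_k\to0$, there is a neighborhood of $[I_p\ \ 0]^\top$ in $\mathcal M$ from each point of which Algorithm 1 has a nonstationary accumulation point.*

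*Proof.* *Step 1: An invariant torus.* Assign to each block $e=\{i,i'\}$ five coordinate planes of $\mathbb R^p$, each with one index in $C_i$ and one in $C_{i'}$. The hypothesis lets us choose all these indices distinct. Let $T(x)\in\mathcal M$ be obtained from $[I_p\ \ 0]^\top$ by rotating the planes through the angles $x_{e,1},\dots,x_{e,5}$. The image of $T$ is an embedded torus $\mathbb T$.

Near $\mathbb T$, the nearest-point projection $\mathcal P_{\mathbb T}$ is smooth. Let $x(X)$ denote the angles of $\mathcal P_{\mathbb T}(X)$, and put $Z(X)=X-\mathcal P_{\mathbb T}(X)$. Then $\nabla\frac12\|Z\|^2=Z$.

Choose a smooth $2\pi$-periodic function equal to the identity on $[-1,1]$. Apply it to each of the forms $S_1,S_2,S_4,S_5,x_{e,3}$ occurring in $H$, and call the result $\widetilde H$. Set $F=\widetilde H+\frac\delta2\sin x_{j,5}$, and near $\mathbb T$ define

$$f(X)=2\lambda F(x(X))+\tfrac\Lambda2\|Z(X)\|^2.$$

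This is a maximum of finitely many smooth pieces. Extend them with a common smooth cutoff, and add a multiple of $\|X\|^2$ large enough to make them convex. That term changes neither the iterates nor the stationary points, because $X$ is normal to $\mathcal M$.

The vectors $\partial T/\partial x_{e,i}$ are orthogonal and have squared norm 2. The projector $\mathcal P_e$ fixes those belonging to $e$ and annihilates the others. Hence a step from $T(x)$, using a piece $F_\iota$ of $F$, leads to $T(x^+)$, where

$$x^+=x-\arctan\big(\lambda\gamma P_e\nabla F_\iota(x)\big)\quad\text{entrywise}.\tag{10}$$

Fix $\lambda$ so small that replacing $\arctan$ by the identity in (10) causes an entrywise error of at most $\lambda\gamma\delta/2$ for $\gamma\le1$. Require also $C\lambda\le1/2$, with $C$ from Lemma 4.3.

*Step 2: The torus attracts.* For a fixed piece and block, the next value $Z^+$ of $Z$ is smooth in $(X,\gamma)$ and vanishes for $X\in\mathbb T$. Its derivatives in $\gamma$ are therefore $\mathcal O(\|Z\|)$. The field $V=\mathcal P_e\nabla(2\lambda F_\iota\circ x)$ is tangent to $\mathbb T$ along $\mathbb T$. Hence $2|\langle Z,V\rangle|\le C_0\|Z\|^2$, with $C_0$ independent of $\Lambda$. Taylor expansion in $\gamma$ gives

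$$\begin{aligned}\|Z^+-Z\|&=\mathcal O(\gamma\|Z\|),\\ \|Z^+\|^2&\le\big(1+C_0\gamma+\mathcal O(\gamma^2)\big)\|Z\|^2-2\Lambda\gamma\|\mathcal P_e(X)Z\|^2,\end{aligned}\tag{11}$$

where the $\mathcal O$ constants may depend on $\Lambda$. Since $Z$ is a chord of $\mathcal M$, its normal component is $\mathcal O(\|Z\|^2)$. Thus (3) gives $\sum_e\|\mathcal P_e(X)Z\|^2\ge\frac12\|Z\|^2$ near $\mathbb T$.

Choose $R$ so that $R$ consecutive selections contain every block with $\nu$-probability greater than $1/2$. Set $\Lambda=4R(C_0+3)$.

If $Z^k$ ever vanishes, it stays zero. Until then, put $h_k=\|\mathcal P_{e_k}(X^k)Z^k\|^2/\|Z^k\|^2$. Both $X^k$ and $Z^k/\|Z^k\|$ move by $\mathcal O(\gamma_k)$ per step. So there is a $k_0$, independent of $X^0$, such that the following hold for $k\ge k_0$ while the iterates remain near $\mathbb T$:

- $\|Z^{k+1}\|^2\le\|Z^k\|^2\exp\big(\gamma_k(C_0+1-2\Lambda h_k)\big)$;
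- $h_k+\dots+h_{k+R-1}\ge1/4$ whenever $[k,k+R)$ contains every block.

By Lemma A.1, the second statement implies $\sum_{k_0\le k<K}\gamma_kh_k\ge\Gamma_K/(8R)-\mathcal O(1)$. The first $k_0$ steps enlarge $\|Z\|$ by a bounded factor, by (11). Therefore

$$\|Z^K\|\le C'\|Z^0\|e^{-\Gamma_K},\tag{12}$$

with $C'$ independent of $X^0$. For small $\|Z^0\|$, induction shows that the iterates stay near $\mathbb T$ and that (12) holds for all $K$.

*Step 3: The angles drift.* By smoothness, the increment of $x(X^k)$ differs from that in (10) by $\mathcal O(\gamma_k\|Z^k\|)$. Lift the angles to real vectors $x^k$, starting near zero. While the forms $S_1,S_2,S_4,S_5,x_{e,3}$ lie in $(-1,1)$, these lifts satisfy (7) with stepsizes $\lambda\gamma_k$ and $\zeta^k=\mathcal O(\|Z^k\|)$. The term $b^k$ accounts for the sine and the arctangent error.

By (12), the quantities $\sup_k\|\zeta^k\|_1$, $E$ and $\|x^0\|$ are arbitrarily small when $X^0$ is close to $T(0)$. Lemma 4.3(a), applied to initial segments, then keeps the forms in $(-1,1)$ forever. Proposition 4.5 gives $|x^k_{j,5}|\to\infty$.

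The increments tend to zero, so some accumulation point $T(\bar x)$ has $\bar x_{j,5}\in2\pi\mathbb Z$. From this point, increase $x_{j,5}$ and decrease $x_{j',5}$ at unit rate, where $j'\ne j$. All registers stay fixed, so every piece of $f$ has derivative $\lambda\delta\ne0$ along this curve in $\mathcal M$. Hence $T(\bar x)$ is not stationary. □

**Theorem 4.8** (Characterization)**.** *Let $(e_k)$ have an ergodic law, and fix admissible stepsizes $\gamma_k\le1$ with $\sum_k\gamma_k^2<\infty$. The following are equivalent.*

*(a) The selections are independent.*

*(b) For every coercive convex piecewise linear $F$ on $(\mathbb R^5)^N$ and every $x^0$, iteration (4) satisfies $F(x^k)\to\min F$ almost surely.*

*(c) For every such $F$, there is a starting point from which (4) has a bounded subsequence with positive probability.*

*If the blocks are the pairs of a partition with $|C_i|\ge5(\ell-1)$ for all $i$, these are also equivalent to:*

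*(d) For every weakly convex $f$ and every $X^0$, almost surely all accumulation points of Algorithm 1 are stationary.*

*Proof.* Proposition 4.1 shows that (a) implies (b) and (d). Coercivity shows that (b) implies (c). If (a) fails, Theorem 4.6 contradicts (c), and Theorem 4.7 with $X^0=[I_p\ \ 0]^\top$ contradicts (d). □

### 4.4 Reshuffling and Cyclic Orders with a Single Kink

For these two rules, scalar blocks and one kink suffice. Put $(a_1,a_2)=(4,1)$ and $(b_1,b_2)=(1,-1)$, with $a_e=b_e=0$ for $e\ge3$.

**Lemma 4.9** (Ratchet)**.** *For each $N\ge2$, there is an $\eta>0$ with the following property. Let the rule be cyclic or reshuffled, with prescribed admissible stepsizes. Let $t_k$, $s_k$ and $h_k\in\{-1,19/2\}$ be determined by $e_0,\dots,e_{k-1}$, and suppose that $h_kt_k\ge0$ and*
$$|t_{k+1}-t_k+\gamma_ka_{e_k}h_k|\le\eta\gamma_k,\qquad|s_{k+1}-s_k+\gamma_kb_{e_k}h_k|\le\eta\gamma_k.$$
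*Then $s_k\to+\infty$ almost surely.*

*Proof.* Take $\eta\le1/N$. Suppose that an epoch starts with $|t_k|\ge50\gamma_k$ and that its stepsizes are at least $\gamma_k/2$. Then $|t|$ falls by at least $\gamma_k$ during the epoch. Lemmas A.1 and A.2, applied along the epoch starts, show that $|t_k|\le150\gamma_k$ at all epoch starts outside a negligible set.

Group the epochs into windows of $R$ epochs. A window starting at $k$ is *good* if $|t_k|\le150\gamma_k$ and all its stepsizes are at least $(1-\eta)\gamma_k$. Goodness is known at time $k$, and the other windows form a negligible set. In a good window, put

$$T_l=t_k/\gamma_k-\sum_{k\le i<l}a_{e_i}h_i.$$

For $\eta$ small in terms of $R$ and $N$, we have $|T_l-t_l/\gamma_k|\le0.1$. Thus $h_l=19/2$ if $T_l>0.1$, and $h_l=-1$ if $T_l<-0.1$.

A *kick* is a step of block 1 or 2 with $h_l=19/2$. It lowers $T$ by $38$ or $9.5$, respectively. The other steps of these blocks raise $T$ by $4$ or $1$. If $n_e$ counts the kicks by block $e$ in the window, then the increment of $s$ is

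$$\gamma_k\big(10.5\,(n_2-n_1)+\mathcal O(RN\eta)\big).\tag{13}$$

An epoch starting with $T\ge-0.1$ contains a kick and lowers $T$ by at least $5.5$. So after boundedly many epochs, one starts with $T<-0.1$. A *round* begins at such an epoch and ends with the first epoch containing a kick. Just before that kick, $-0.1\le T\le4.1$. Hence the round contains exactly one kick and ends with $-38.1\le T\le-1.4$. A new round then begins, and it lasts at most nine epochs.

The *phase* of a round is the common value modulo 5 of $T$ at its epoch starts. A kick by block 2 shifts the phase by $-0.5$, and a kick by block 1 shifts it by $-2$. No kick occurs before the first epoch of the round that starts with $T\ge-4.1$. Call that epoch *critical*. Its starting value $\phi\in[-4.1,0.9)$ represents the phase.

*Cyclic order.* Shift the epochs so that block 1 precedes block 2. If $\phi\in(-3.9,-0.1)$, block 2 kicks. So block 1 can kick only at phases in $[-0.1,1.1]$ modulo 5. The next two phases then lie in $[-2.1,-0.9]$ and $[-2.6,-1.4]$, and block 2 makes both of the next two kicks. Hence $n_2-n_1\ge1$ for large $R$.

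*Reshuffling.* Condition on the past and on the positions of the other blocks in the critical epoch. The order of blocks 1 and 2 is uniform, and the value of $h$ at the first of their two steps does not depend on it. There are three possibilities.

- If that first step is a kick, the kicking block is uniform.
- Block 1 can kick at the second step only if $\phi+1\ge-0.1$. In that case block 2 necessarily kicks under the opposite order.
- If the critical epoch has no kick, the next epoch starts with $T\ge0.9$, and the kicking block is again uniform.

Thus block 2 kicks with conditional probability at least $1/2$. For $\phi\in(-3.9,-1.1)$, the probability is $3/4$. From any other phase, five consecutive kicks by block 2 lead into this interval.

Score a round $+1$ if block 2 kicks and $-1$ otherwise. The partial sums of the scores form a submartingale, whose expectation grows by at least $2^{-6}$ every six rounds. Continue $T$ past the window by the same recursion, with $h$ given by the sign of $T$. The first round ending after the window is a bounded stopping time, and its index is at least $R/9-\mathcal O(1)$. Optional stopping therefore gives $\mathbb E_k(n_2-n_1)\ge1$ for large $R$.

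In both cases, fix such an $R$ and then take $\eta$ small. By (13), a good window raises $s$ by at least $\gamma_k$ in conditional expectation. Every window changes $s$ by $\mathcal O(\gamma_k)$. Since $\sum_k\gamma_k^2/\Gamma_{k+1}^2<\infty$, the martingale part is $o(\Gamma_K)$ almost surely. It follows that $\liminf s_K/\Gamma_K>0$. □

**Theorem 4.10** (Small Examples)**.** *Let $\varphi(t)=\max\{-t,\frac{19}2t\}$, and let $\delta>0$ be sufficiently small. Use a cyclic rule or random reshuffling, with any prescribed admissible stepsizes and any starting point.*

*(a) With scalar blocks in $\mathbb R^N$ and $F(x)=\varphi(2x_1+x_2)+\delta\|x\|_1$, iteration (4) satisfies $F(x^k)\to\infty$ almost surely.*

*(b) On $\mathrm{St}(3,3)$ with $C_i=\{i\}$, let*
$$f(X)=\varphi(X_{11}-\tfrac23)-\delta(2X_{11}+2X_{12}+X_{13}),$$
*and suppose that $\gamma_k\to0$. Almost surely, Algorithm 1 either lands exactly on a local maximizer or has a nonstationary accumulation point.*

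*Proof.* For (a), apply Lemma 4.9 to $t=2x_1+x_2$ and $s=x_1/2-x_2$, with $2\delta\le\eta$.

For (b), $f$ depends only on the first row $\omega$ of $X$, which lies on the unit sphere. Its piece gradients in $\omega$ are $g=(h,0,0)-\delta(2,2,1)$, with $h\in\{-1,19/2\}$. A step on the pair $\{i,i'\}$ gives

$$\omega^+=\omega-\tfrac\gamma2\langle\psi,g\rangle\psi+\mathcal O(\gamma^2),\tag{14}$$

where $\psi_i=\omega_{i'}$, $\psi_{i'}=-\omega_i$, and the remaining entry of $\psi$ is zero.

On the circle $\omega_1=2/3$, stationarity forces $(\omega_2,\omega_3)$ to be parallel to $(2,1)$. This leaves the two rows $\omega_\pm=(2,\pm2,\pm1)/3$. Off the circle, the only stationary rows are the two vectors $g/\|g\|$, and both are strict local maximizers on the sphere. The steps vanish. So if all accumulation points are stationary, $\omega^k$ converges to one of these four rows.

Near a maximizer, $f$ is smooth and does not increase under small steps. Convergence to a maximizer therefore requires landing on it.

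Near $\omega_\pm$, put $t=18(\omega_1-\frac23)$ and $s=\pm\frac92(2\omega_3-\omega_2)$. Number the pairs $\{1,2\},\{1,3\},\{2,3\}$ as $1,2,3$. Substitution in (14) shows that the hypotheses of Lemma 4.9 hold in a neighborhood $U$ of $\omega_\pm$, once $\delta$ and $\gamma_k$ are small. From any sufficiently late epoch, follow $(t,s)$ until $\omega^k$ leaves $U$, and continue with the error-free recursion afterward. The lemma gives $s_k\to\infty$, whereas $s$ is bounded on $U$. Hence $\omega^k$ almost surely leaves $U$ after every such epoch, which excludes convergence to $\omega_\pm$. □

The function in (a) also defeats the Gauss–Southwell rule. Its first partial derivative is always the largest in absolute value, so $x_2$ never moves.

## 5 Conclusion

Within the class of ergodic rules, independent sampling is both necessary and sufficient for coordinate-type subgradient methods. Any dependence can be read by a polyhedral convex function and converted into divergence, and no nonincreasing, nonsummable choice of stepsizes prevents this. A sweep order can be used safely if the subgradient is frozen during each sweep.

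The general theorem requires five variables per block, or $5(\ell-1)$ columns per group on the Stiefel manifold. For scalar blocks we have treated cyclic orders and reshuffling only. Whether every dependent ergodic rule fails with scalar blocks remains open.

## A Some Technical Lemmas

The stepsizes are admissible throughout this appendix.

**Lemma A.1.** *(a) If a bounded sequence $(a_k)$ has Cesàro limit $a$, then $\Gamma_K^{-1}\sum_{k<K}\gamma_ka_k\to a$.*

*(b) Translating a set by a fixed amount changes its weighted sums $\sum_{k<K,\,k\in S}\gamma_k$ by a bounded amount. In particular, translates of negligible sets are negligible.*

*(c) For $R\in\mathbb N$ and $\eta>0$, the set $\{k:\gamma_{k+R}<(1-\eta)\gamma_k\}$ is negligible.*

*Proof.* Summation by parts writes the weighted mean in (a) as a convex combination of the Cesàro means of lengths $i\le K$. The weight is $i(\gamma_{i-1}-\gamma_i)/\Gamma_K$ for $i<K$ and $K\gamma_{K-1}/\Gamma_K$ for $i=K$. The weight of each fixed $i$ tends to zero, which proves (a). Parts (b) and (c) follow from $\sum_k(\gamma_k-\gamma_{k+R})\le R\gamma_0$. □

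**Lemma A.2.** *Let $a_k\ge0$, $S\subseteq\mathbb N$, and $0<c_0\le C$. Let $B$ be negligible, and let $\delta_k\ge0$ be summable. Suppose that $a_{k+1}\le a_k+C\gamma_k$ for all $k$, and that*
$$a_{k+1}\le a_k-c_0\gamma_k\mathbf 1_S(k)+\delta_k\quad\text{whenever }k\notin B\text{ and }a_k\ge C\gamma_k.$$
*Then $J=\{k\in S:a_k>3C\gamma_k\}$ is negligible.*

*Proof.* Put $W_k=(a_k-2C\gamma_k)_+$ and $W_k'=(a_{k+1}-2C\gamma_k)_+$. If $a_k<C\gamma_k$, then $W_k'=0$. If $k\in J$, then $W_k>c_0\gamma_k$. The hypotheses therefore give, for every $k$,

$$W_k'\le W_k+\delta_k+C\gamma_k\mathbf 1_B(k)-c_0\gamma_k\mathbf 1_{J\setminus B}(k).$$

Also $W_{k+1}\le W_k'+2C(\gamma_k-\gamma_{k+1})$. Summing yields

$$c_0\sum_{k<K,\ k\in J\setminus B}\gamma_k\le W_0+2C\gamma_0+\sum_k\delta_k+C\sum_{k<K,\ k\in B}\gamma_k=o(\Gamma_K).\qquad\square$$
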